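\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bth}{\widehat{\bm{\theta}}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dkl}{D_{\textup{KL}}}
\newcommand{\dto}{\rightsquigarrow}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On the Accuracy and Calibration of Fusion Strategies\\ under Unknown Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agents that estimate a continuous parameter by updating their beliefs with Bayes' rule and repeatedly pooling them, at a server or over a strongly connected network. The dependence among their observations is unknown. We prove a Bernstein--von Mises theorem for every power mean from the harmonic to the arithmetic. It gives both the covariance that the pooled belief reports and the covariance of its actual error. Harmonic averaging turns out to be exactly calibrated: its credible regions are asymptotically exact confidence regions, although nobody models or estimates the dependence. No other power mean has this property. Arithmetic averaging wastes almost all the data of a large network: $K$ independent, identical and equally weighted agents are only as accurate as $2-1/K$ agents that share raw data. Calibration of a single belief forces the same loss. Running arithmetic and geometric averaging side by side avoids it, and gives exact confidence regions with the best accuracy in the class.
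\end{abstract}

\section{Introduction and Related Work}

Agents that cannot share their data can still cooperate by sharing beliefs. In non-Bayesian social learning \cite{jadbabaie,zhao,lalitha}, each agent alternates between a Bayesian update with its own observation and a pooling step with other agents. The scheme needs only the local likelihoods, so it can be run when the dependence among the agents is unknown. Kayaalp et al.~\cite{source} asked how a server should pool in this situation. They compared arithmetic averaging (AA) with geometric averaging (GA) on a finite set of hypotheses, and showed that the log-beliefs are asymptotically normal under both.

For finitely many hypotheses much is known. Truth learning holds for a class of rules ranging from AA to harmonic averaging (HA) \cite{molavi}, also when the rules vary over agents and time \cite{oukaci}. The decay rates of AA and GA over networks are compared in \cite{aaga}, and refined error asymptotics are studied in \cite{carpentiero}. For a continuous parameter, concentration bounds \cite{nedic} and, for independent agents, Bernstein--von Mises theorems \cite{wu} are available under GA. The latter work, by Wu and Uribe, is the closest to ours. These analyses use the fact that a GA log-belief is a weighted sum of log-likelihoods. Under the other rules the normalizing constants of the local updates do not cancel, and the whole belief feeds back into its own evolution. To our knowledge, the limit law of the estimation error was not known for any of them, including AA.

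A pooled belief also states how uncertain the estimate is. Getting this statement right under unknown correlation is a long-standing problem in information fusion \cite{julier,forsling,koliander}. The standard answer is covariance intersection, the Gaussian case of GA, which reports an upper bound on the error covariance. One step of AA and GA is analyzed in \cite{li}. HA was proposed for track fusion in \cite{sharma} as another conservative rule, and was supported by structural properties and simulations. In statistics, a GA belief at a server is a composite-likelihood posterior. Such posteriors are known to be miscalibrated, and they are corrected with a separately estimated sandwich covariance \cite{ribatet}.

This paper answers two questions: how accurate is each fusion rule, and which rule reports its accuracy correctly? Let $F$ be the weighted average of the agents' Fisher informations, and let $J$ be the covariance of their weighted average score. The unknown dependence enters only through $J$. After $i$ rounds, every belief is approximately Gaussian with covariance $G^{-1}/i$, and the error of its mean is approximately Gaussian with covariance $\Sigma/i$, where:
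\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccc}
 & AA & GA & HA\\ \hline
reported precision $G$ & $J$ & $F$ & $2F-J$\\
actual precision $\Sigma^{-1}$ & $2F-J$ & $FJ^{-1}F$ & $2F-J$
\end{tabular}
\end{center}
The GA column is the classical sandwich formula. The HA column shows that a fixed rule, with no knowledge of the dependence, can be exact and not just conservative. The AA column shows that no network, of any size or topology, reaches twice the information of its weighted average agent. (A bound independent of network size also holds, for a different reason, for rational agents who observe each other's actions \cite{huang}.) We prove these statements as cases of one theorem. It covers power means over networks and general smooth means at a server.

\medskip
\noindent\textbf{Notation}. Boldface marks random quantities in the main text. We write $\preceq$ for the positive semidefinite order, $I$ for the identity matrix, $\one$ for the all-ones vector, $|\cdot|$ for the Euclidean norm and $\Rightarrow$ for convergence in distribution. For a function $\phi$ of the parameter, $\|\phi\|_{C^3}$ is the largest supremum norm among $\phi$ and its partial derivatives up to order three.

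\section{Federated and Decentralized Estimation}\label{sec:model}

A group of $K\ge2$ agents estimates a parameter $\theta^\circ$ in the interior of a compact convex set $\Theta\subset\mathbb{R}^d$. At time $i$, agent $k$ observes $\bxi_{k,i}$, which has density $L_k(\cdot|\theta^\circ)$ with respect to a $\sigma$-finite measure. The vectors $\bxi_i=(\bxi_{1,i},\dots,\bxi_{K,i})$ are i.i.d.\ over time. Their components may be dependent and of different types. Agent $k$ knows the family $L_k(\cdot|\theta)$ and nothing else about the data.

\begin{example}[\textbf{Emitter localization}]
Receivers locate a transmitter from signal strengths. Each has a model of its own channel, but common interference correlates their measurements to an unknown degree. They need a region that contains the transmitter with a prescribed probability. \qed
\end{example}

Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$, with $\sum_\ell a_{\ell k}=1$. The matrix $A=[a_{\ell k}]$ is irreducible with a positive diagonal, so $A^K$ has positive entries. Let $\pi$ be the positive probability vector with $A\pi=\pi$. The federated architecture is the case $a_{\ell k}=\pi_\ell$. Beliefs are probability densities on $\Theta$, and they evolve as
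\begin{align}
\bpsi_{k,i}(\theta)&\propto L_k(\bxi_{k,i}|\theta)\,\bmu_{k,i-1}(\theta) &&\text{(Adapt)},\label{eq:adapt}\\
\bmu_{k,i}(\theta)&\propto M_k\big(\bpsi_{1,i}(\theta),\dots,\bpsi_{K,i}(\theta)\big) &&\text{(Combine)}.\label{eq:combine}
\end{align}
All the means $M_k$ that we consider lie between the harmonic and the arithmetic mean:
\begin{equation}\label{eq:between}
\underline{M}_k(t)\triangleq\Big(\sum_\ell a_{\ell k}/t_\ell\Big)^{-1}\le M_k(t)\le\sum_\ell a_{\ell k}t_\ell\triangleq\overline{M}_k(t).
\end{equation}
By a \emph{fusion rule} we mean one of the following.
\begin{itemize}
\item[(P)] \emph{A power mean over a network.} Here $M_k(t)=(\sum_\ell a_{\ell k}t_\ell^{\,p})^{1/p}$ with $p\in[-1,1]$, read as $\prod_\ell t_\ell^{a_{\ell k}}$ for $p=0$. The values $p=1,0,-1$ give AA, GA and HA. We let $M$ be the same power mean with weights $\pi$.
\item[(S)] \emph{A smooth mean at a server.} Here $a_{\ell k}=\pi_\ell$ and $M_k=M$ for all $k$. The function $M$ is nondecreasing, homogeneous of degree one, and satisfies \eqref{eq:between}. The function $g$ below has bounded continuous derivatives of orders one to three.
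\end{itemize}
In both cases we define
\begin{equation}
g(y)\triangleq\log M(e^{y_1},\dots,e^{y_K}),\qquad Q\triangleq\nabla^2g(0),\qquad Q_1\triangleq\operatorname{diag}(\pi)-\pi\pi^{\T}.
\end{equation}
A power mean has $Q=pQ_1$. Since $M$ lies between the harmonic and arithmetic means with weights $\pi$, and all three agree at $\one$, every rule has $\nabla g(0)=\pi$ and $-Q_1\preceq Q\preceq Q_1$.

\begin{remark}
The range $p\in[-1,1]$ is the one for which \cite{molavi} proves truth learning with finitely many hypotheses. The idea of using bounds like \eqref{eq:between} to get a martingale inequality at the true parameter comes from \cite{jadbabaie,molavi}. On a continuum, the density at the truth is unbounded, and a different argument is needed to conclude. \qed
\end{remark}

\section{Asymptotic Normality, Accuracy and Calibration}

Let $\bs_{k,i}\triangleq\nabla_\theta\log L_k(\bxi_{k,i}|\theta^\circ)$ be the score of agent $k$. Let $\bm{S}_i$ be the $K\times d$ matrix with rows $\bs_{k,i}^{\T}$, and let $\bar{\bs}_i\triangleq\sum_k\pi_k\bs_{k,i}$. Define
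\begin{equation}\label{eq:FJG}
F\triangleq\sum_k\pi_k\E[\bs_{k,i}\bs_{k,i}^{\T}],\qquad J\triangleq\E[\bar{\bs}_i\bar{\bs}_i^{\T}],\qquad G\triangleq F-\E[\bm{S}_i^{\T}Q\bm{S}_i].
\end{equation}
Because $\E[\bm{S}_i^{\T}Q_1\bm{S}_i]=F-J$, we have
\begin{equation}\label{eq:Gbounds}
J\preceq F,\qquad J\preceq G\preceq 2F-J,\qquad\text{and}\quad G=(1-p)F+pJ\ \text{ for a power mean}.
\end{equation}

\begin{assumption}[\textbf{Regularity}]\label{as:reg}
The priors $\mu_{k,0}$ and the likelihoods are positive and three times continuously differentiable on $\Theta$. The variables $\|\log L_k(\bxi_{k,i}|\cdot)-\log L_k(\bxi_{k,i}|\theta^\circ)\|_{C^3}$ have finite moments of all orders. The usual identities $\E\bs_{k,i}=0$ and $\E\nabla^2_\theta\log L_k(\bxi_{k,i}|\theta^\circ)=-\E[\bs_{k,i}\bs_{k,i}^{\T}]$ hold.
\end{assumption}

\begin{assumption}[\textbf{Global identifiability}]\label{as:id}
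Every $\theta\ne\theta^\circ$ satisfies $\dkl(L_k(\cdot|\theta^\circ)\|L_k(\cdot|\theta))>0$ for some $k$, and $J\succ0$.
\end{assumption}

\begin{assumption}[\textbf{Existence of a joint model}]\label{as:joint}
For each $\theta$ there is a joint law with marginals $L_k(\cdot|\theta)$, $k=1,\dots,K$, that is absolutely continuous with respect to the law of $\bxi_i$.
\end{assumption}

No agent needs to identify $\theta^\circ$ alone, and nobody needs to know the laws in Assumption~\ref{as:joint}. That assumption holds whenever $\bxi_i$ has a positive joint density. It also holds whenever the agents see functions of a common observation whose null sets do not depend on $\theta$, so overlapping and duplicated data are allowed. Some restriction is necessary. Suppose that two equally weighted Bernoulli$(\theta)$ agents always see opposite outcomes, with $\theta^\circ=1/2$. Then AA at a server never moves a common prior that has mean $1/2$.

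Let $\bth_{k,i}$ and $\bP_{k,i}$ be the mean and the covariance matrix of $\bmu_{k,i}$. Assumptions~\ref{as:reg}--\ref{as:joint} are in force from now on.

\begin{theorem}[\textbf{Bernstein--von Mises theorem for fusion rules}]\label{thm:main}
For every rule of type (P) or (S) and every agent $k$, the following hold as $i\to\infty$.
\begin{itemize}
\item[(a)] Almost surely, $i\bP_{k,i}\to G^{-1}$, and the total variation distance between $\bmu_{k,i}$ and $\mathcal{N}(\bth_{k,i},G^{-1}/i)$ tends to zero.
\item[(b)] The estimation error satisfies
\begin{equation}\label{eq:linear}
\sqrt{i}\,(\bth_{k,i}-\theta^\circ)=\frac1{\sqrt i}\sum_{j=1}^i\Big(\frac ji\Big)^{G^{-1}F-I}G^{-1}\bar{\bs}_j+o_{\Pr}(1)\ \Rightarrow\ \mathcal{N}(0,\Sigma),
\end{equation}
where $\Sigma$ is the unique solution of
\begin{equation}\label{eq:lyap}
\big(G^{-1}F-\tfrac12I\big)\Sigma+\Sigma\big(FG^{-1}-\tfrac12I\big)=G^{-1}JG^{-1}.
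\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}[Proof Sketch]
Appendix~\ref{app:main} contains the full argument. The sum $\sum_k\pi_k/\bmu_{k,i}(\theta^\circ)$ is a supermartingale, and smoothness prevents it from decaying faster than $i^{-d}$. This limits how often the agents can disagree or forecast badly, and it leads to exponential concentration of the beliefs. We then follow the function $g(\log\bpsi_{1,i}(\theta),\dots,\log\bpsi_{K,i}(\theta))$, which is unaffected when the densities are replaced by their unnormalized local means. Its Hessian at $\theta^\circ$ is $-iG+o(i)$, which gives (a). Its gradient is driven by $\bar{\bs}_i$ and by a feedback term that comes from the normalization in \eqref{eq:adapt}. Solving this recursion gives (b).
\end{proof}

The network enters only through $\pi$, and the rule only through $Q$. The next three corollaries are proved in Appendix~\ref{app:cor}. We begin with the actual error.

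\begin{corollary}[\textbf{Accuracy}]\label{cor:acc}
Every rule has $\Sigma\succeq F^{-1}JF^{-1}$, with equality for GA. For a power mean,
\begin{equation}\label{eq:power}
\Sigma^{-1}=(1-p^2)\,FJ^{-1}F+p^2\,(2F-J).
\end{equation}
In particular, AA has $\Sigma^{-1}=2F-J\prec2F$ on every network.
\end{corollary}

For independent agents with a common likelihood and uniform $\pi$, we have $J=F/K$. The actual precision is then $F$ for an agent working alone, $KF$ under GA, and $(2-1/K)F$ under AA. Equation \eqref{eq:linear} explains the loss. AA weights the data of time $j$ in proportion to $(j/i)^{K-1}$, so it effectively uses only the most recent fraction of order $1/K$ of its history.

We turn to the reported uncertainty. Call a rule \emph{calibrated} for a given model if $\Sigma=G^{-1}$. For $\alpha\in(0,1)$, let $q_\alpha$ be the $(1-\alpha)$-quantile of the $\chi^2_d$ law, and put
\begin{equation}
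\mathcal{E}(t,P)\triangleq\{\theta:(\theta-t)^{\T}P^{-1}(\theta-t)\le q_\alpha\}.
\end{equation}
By Theorem~\ref{thm:main}(a), the mass that $\bmu_{k,i}$ gives to $\mathcal{E}(\bth_{k,i},\bP_{k,i})$ tends to $1-\alpha$.

\begin{corollary}[\textbf{Calibration}]\label{cor:cal}
Every rule has $\Sigma\preceq G^{-1}$, and
\begin{equation}\label{eq:cover}
\lim_{i\to\infty}\Pr\big(\theta^\circ\in\mathcal{E}(\bth_{k,i},\bP_{k,i})\big)\ge1-\alpha,
\end{equation}
with equality if and only if the rule is calibrated. Moreover:
\begin{itemize}
\item[(a)] A rule is calibrated for a model if and only if $G=2F-J$.
\item[(b)] HA is calibrated for every model and every network.
\item[(c)] A rule is calibrated for every model if and only if $Q=-Q_1$, that is, if and only if it agrees with HA to second order. A power mean with $p>-1$ is calibrated only for models in which all agents have almost surely the same score.
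\end{itemize}
\end{corollary}

HA can adapt to the dependence because it sharpens the pooled belief when the agents disagree. Weakly dependent agents disagree more than strongly dependent ones, and at $p=-1$ the sharpening matches the gain in accuracy exactly. By (a), however, every calibrated rule has precision below $2F$. The agents can escape this limit by keeping two beliefs, since the width of the GA belief reveals $F$ and the width of the AA belief reveals $J$.

\begin{corollary}[\textbf{Two beliefs suffice}]\label{cor:two}
Run GA and AA on the same data and network, and mark their outputs by superscripts $\textup{G}$ and $\textup{A}$. Let $\bP^\star_{k,i}\triangleq\bP^{\textup G}_{k,i}(\bP^{\textup A}_{k,i})^{-1}\bP^{\textup G}_{k,i}$. Then $i\bP^\star_{k,i}\to F^{-1}JF^{-1}$ almost surely, and
\begin{equation}
\lim_{i\to\infty}\Pr\big(\theta^\circ\in\mathcal{E}(\bth^{\textup G}_{k,i},\bP^\star_{k,i})\big)=1-\alpha.
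\end{equation}
If the agents happen to be independent and $\pi$ is uniform, then $F^{-1}JF^{-1}$ is the centralized Cram\'er--Rao bound.
\end{corollary}

\section{Numerical Results}

We evaluate the limits for the Gaussian configuration of \cite{source}, with the common mean as the unknown parameter. The figures come from the formulas above and involve no simulation. There are $K=10$ agents with $\mathcal{N}(\theta,1)$ observations and pairwise correlation $\varrho$, and the weights satisfy $\sum_k\pi_k^2=0.1214$. Thus $F=1$ and $J=\varrho+0.1214(1-\varrho)$. The table lists the limiting variances multiplied by $i$. An agent working alone has variance $1$ on this scale.
\begin{center}
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{$\varrho=0$} & \multicolumn{2}{c}{$\varrho=0.95$}\\
 & reported & actual & reported & actual\\ \hline
AA & 8.237 & 0.532 & 1.046 & 0.958\\
GA & 1.000 & 0.121 & 1.000 & 0.956\\
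HA & 0.532 & 0.532 & 0.958 & 0.958\\
Two beliefs & 0.121 & 0.121 & 0.956 & 0.956
\end{tabular}
\end{center}
For independent agents, the intervals of AA and GA are too wide by factors of about $3.9$ and $2.9$. It was observed in \cite{source} that positive correlation makes AA discard wrong hypotheses faster. The same effect appears here as a drop in the reported variance. The actual variance moves in the opposite direction, because under AA the reported and actual precisions always add up to $2F$.

\section{Conclusion}

We found the limit laws of repeated belief fusion for a continuous parameter under unknown dependence. GA gives the most accurate estimate and HA reports its error exactly. AA gains less than a factor of two from cooperation, but it measures the quantity needed to calibrate GA. The results concern a fixed parameter and exact exchange of densities, and they come with no rate of convergence. In particular, \eqref{eq:linear} suggests that HA approaches its limit slowly when $J$ is much smaller than $F$. Finite-time bounds and drifting parameters remain open.

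\appendix

\section{Proof of Theorem 1}\label{app:main}

\subsection{Preliminaries}

We drop boldface and take $\theta^\circ=0$. We write $\E_i$ for expectation given the data up to time $i$. Statements hold almost surely unless we say otherwise. The constants $c,C>0$, and those in $O(\cdot)$, may depend on the sample path. A symbol without its agent index denotes the vector over all agents. Let
\[
r_{k,i}(\theta)\triangleq\frac{L_k(\xi_{k,i}|\theta)}{L_k(\xi_{k,i}|0)},\qquad m_{k,i}\triangleq\int r_{k,i}\,\mu_{k,i-1},\qquad Z_{k,i}\triangleq\int M_k(\psi_i).
\]
Then $\E_{i-1}m_{k,i}=1$, and $Z_{k,i}\le1$ by \eqref{eq:between}. Put $x=\log r$, $f=\log\mu$, $y=\log\psi$, $z=-\log Z\ge0$ and $g_k(y)=\log M_k(e^y)$. The recursion becomes
\begin{equation}\label{eq:logrec}
y_{k,i}=f_{k,i-1}+x_{k,i}-\log m_{k,i},\qquad f_{k,i}=g_k(y_i)+z_{k,i}.
\end{equation}
The functions $g_k$ have bounded derivatives of orders one to three, and $g_k(y+t\one)=g_k(y)+t$. The same is true of $g$. The gradient of $g_k$ is a probability vector, and at $0$ it is the $k$th column of $A$. We also have
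\begin{equation}\label{eq:invariant}
g\big(g_1(y),\dots,g_K(y)\big)=g(y).
\end{equation}
This follows from $A\pi=\pi$ in case (P), and from $g_k=g$ in case (S).

The variables $B_i\triangleq1+\max_k\|x_{k,i}\|_{C^3}$ are i.i.d.\ with all moments finite, and $|\log m_{k,i}|\le B_i$. For fixed $i$, the norm $\|f_{k,i}\|_{C^3}$ is bounded by a polynomial in $B_1,\dots,B_i$, so it has all moments. By \eqref{eq:logrec}, $\nabla f_{k,i}$ is a convex combination of the vectors $\nabla f_{\ell,i-1}+\nabla x_{\ell,i}$. Hence
\begin{equation}\label{eq:lip}
\sup_\Theta|\nabla f_{k,i}|=O(i).
\end{equation}

We use three notions for random sequences.
\begin{itemize}
\item $T_i$ is \emph{tame} if $\sum_{j\le i}|T_j|^q=O(i)$ for every $q\ge1$.
\item $\rho_i\dto a$ means $\sum_{j\le i}\min\{1,|\rho_j-a|\}=o(i)$. Equivalently, $\{i:|\rho_i-a|>\epsilon\}$ has density zero for every $\epsilon>0$.
\item $\rho_i$ is \emph{negligible} if it is tame and $\rho_i\dto0$. By Cauchy--Schwarz, this implies $\sum_{j\le i}|\rho_j|^q=o(i)$ for every $q\ge1$.
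\end{itemize}
The sequence $B_i$ is tame, and sums, products and shifts of tame sequences are tame. A tame sequence is $o(\sqrt i)$, and the upper density of $\{i:|T_i|>b\}$ tends to zero as $b\to\infty$. Consequently $\rho_i\dto0$ implies $e^{T_i}\rho_i\dto0$, and a tame sequence times a negligible one is negligible. Below, $T_i\ge0$ denotes a tame sequence that may change from line to line.

We use the martingale strong law in the following form \cite[Theorem 2.18]{hall}. If $\zeta_j$ are martingale differences with $\sum_jj^{-2}\E_{j-1}|\zeta_j|^2<\infty$, then $\sum_{j\le i}\zeta_j=o(i)$. The condition holds when the conditional variances are tame. For adapted $\rho_i\ge0$, applying the law to $\min\{1,\rho_i\}$ gives
\begin{equation}\label{eq:transfer}
\E_{i-1}\rho_i\dto0\quad\Longrightarrow\quad\rho_i\dto0.
\end{equation}
Next, let $X_j>0$ be adapted with $\E_{j-1}X_j=1$. Then $\log X_j\le2(\sqrt{X_j}-1)$, and the right side has conditional mean $-\E_{j-1}(\sqrt{X_j}-1)^2$ and bounded conditional variance. Therefore
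\begin{equation}\label{eq:hell}
\sum_{j\le i}\log X_j\le-\sum_{j\le i}\E_{j-1}\big(\sqrt{X_j}-1\big)^2+o(i).
\end{equation}

\subsection{The density at the true parameter}

Define
\[
v_{k,i}\triangleq\frac1{\mu_{k,i}(0)},\qquad v'_{k,i}\triangleq\sum_\ell\frac{a_{\ell k}}{\psi_{\ell,i}(0)}=\sum_\ell a_{\ell k}m_{\ell,i}v_{\ell,i-1}.
\]
Let $V_i\triangleq\sum_k\pi_kv_{k,i}$ and $u_{k,i}\triangleq\pi_kv_{k,i}/V_i$. Define $V_i'$ and $u'_{k,i}$ from $v'$ in the same way. Since $A\pi=\pi$,
\[
X_i\triangleq\frac{V_i'}{V_{i-1}}=\sum_ku_{k,i-1}m_{k,i},\qquad\text{so that}\quad\E_{i-1}X_i=1.
\]
With $Y_i\triangleq V_i/V_i'$, we also have
\begin{equation}\label{eq:Y}
\frac{v_{k,i}}{v'_{k,i}}=Z_{k,i}\cdot\frac{\underline M_k(\psi_i(0))}{M_k(\psi_i(0))},\qquad 1-Y_i=\sum_ku'_{k,i}\Big(1-\frac{v_{k,i}}{v'_{k,i}}\Big).
\end{equation}
Both factors in the first formula are at most one, so $Y_i\le1$.

\begin{lemma}\label{lem:pot}
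The values $\mu_{k,i}(0)$ and $\psi_{k,i}(0)$ are bounded away from zero. Moreover,
\[
\sum_{j\le i}(1-Y_j)=O(\log i),\qquad\E_{i-1}\big(\sqrt{X_i}-1\big)^2\dto0,\qquad X_i\dto1.
\]
\end{lemma}

\begin{proof}
We have $V_i=V_0\prod_{j\le i}X_jY_j$. The positive martingale $\prod_{j\le i}X_j$ has bounded paths. Hence $V_i$ and $V_i'=\sum_k\pi_k/\psi_{k,i}(0)$ are bounded, which proves the first claim.

By \eqref{eq:lip}, $\mu_{k,i}\ge c\,\mu_{k,i}(0)$ on the ball of radius $1/i$ about $0$. Since $\mu_{k,i}$ integrates to one, $V_i\ge c\,i^{-d}$. It follows that both $\prod_{j\le i}Y_j$ and $\prod_{j\le i}X_j$ are at least $c\,i^{-d}$. The remaining claims follow from $1-Y\le-\log Y$, from \eqref{eq:hell} and from \eqref{eq:transfer}.
\end{proof}

\subsection{Disagreement between the agents}

\begin{lemma}\label{lem:dis}
The sequences $D_i\triangleq\max_{k,\ell}\|f_{k,i}-f_{\ell,i}\|_{C^3}$ and $z_{k,i}$ are tame.
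\end{lemma}

\begin{proof}
Since $M_k(t)\ge\min_\ell t_\ell$, we have $z_{k,i}\le\max_\ell\sup_\Theta|y_{\ell,i}-y_{1,i}|\le D_{i-1}+4B_i$. So it suffices to treat $D_i$. In case (S), $D_i=0$ for $i\ge1$. Consider case (P).

\emph{Step 1: good blocks.} Let $\tilde A$ have entries $\tilde a_{k\ell}=\pi_ka_{\ell k}/\pi_\ell$. Its columns sum to one, and the smallest entry $a$ of $\tilde A^K$ is positive. The definitions and \eqref{eq:Y} give the entrywise bounds
\begin{equation}\label{eq:spread}
u_j'\ge e^{-2B_j}\tilde Au_{j-1},\qquad u_j\ge Y_ju_j=u_j'-\epsilon_j,
\end{equation}
where $\epsilon_j$ is a nonnegative vector whose entries sum to $1-Y_j$.

Fix $b$ with $\Pr(B_1\le b)>0$, and put $\eta=ae^{-2Kb}/2$. Cut time into blocks of length $3K$. A block is \emph{calm} if $B_j\le b$ throughout it. It is \emph{good} if it is calm and $1-Y_j\le\eta/(2K)$ throughout it. Let $\tau_n$ be the end of the $n$th good block, with $\tau_0=0$, and let $l_n=\tau_n-\tau_{n-1}$.

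We claim that $l_n$ is tame as a sequence in $n$. The gaps between calm blocks are i.i.d.\ and geometric. They are therefore tame, and the first $2n$ of them have maximum $O(\log n)$ and sum $O(n)$. By Lemma~\ref{lem:pot}, only $O(\log n)$ of the first $2n$ calm blocks fail to be good. So $l_1,\dots,l_n$ are distinct members of this list of $2n$ gaps, apart from $O(\log n)$ terms of size $O(\log^2n)$. This proves the claim.

\emph{Step 2: contraction on a good block.} Let $j$ be one of the last $2K$ instants of a good block. Iterating \eqref{eq:spread} over $K$ steps gives $u'_{k,j}\ge2\eta-\eta/2\ge\eta$. Then \eqref{eq:Y} gives $Z_{k,j}\ge1/2$.

Suppose that $p\ne0$. At these instants, $\mu_{k,j}^p(\theta)$ is within a factor $2e^{2b}$ of $\sum_\ell a_{\ell k}\mu_{\ell,j-1}^p(\theta)$. Since $A^K$ is positive, after $K$ such steps the values $\mu^p_{k,j}(\theta)$ of different agents are within a constant factor of each other, uniformly in $\theta$. Thus, during the last $K$ instants of the block,
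\[
w_{\ell k,j}(\theta)\triangleq\partial_\ell g_k(y_j(\theta))=\frac{a_{\ell k}\psi^p_{\ell,j}(\theta)}{\sum_{\ell'}a_{\ell'k}\psi^p_{\ell',j}(\theta)}\ge c\,a_{\ell k}.
\]
For $p=0$ this is immediate, because $w_{\ell k,j}=a_{\ell k}$. The product of these $K$ stochastic matrices therefore has all entries at least $c_0$, for a constant $c_0>0$ that depends neither on the block nor on $\theta$. Applying them in turn multiplies the spread of a vector (its maximum minus its minimum) by at most $1-c_0$.

\emph{Step 3: induction on the order of the derivative.} Let $\partial$ be a partial derivative in $\theta$ of order one, two or three. Let $\Delta_j=\max_{k,\ell}\sup_\Theta|\partial f_{k,j}-\partial f_{\ell,j}|$, and suppose that the corresponding sequences of lower positive order are tame. Differentiating $f_{k,j}=y_{1,j}+g_k(y_j-y_{1,j}\one)+z_{k,j}$ gives
\[
\sup_\Theta\Big|\partial f_{k,j}-\sum_\ell w_{\ell k,j}\,\partial f_{\ell,j-1}\Big|\le T_j/2.
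\]
Indeed, the remainder consists of $\sum_\ell w_{\ell k,j}\partial x_{\ell,j}$ and of bounded multiples of products of derivatives of $y_{\ell,j}-y_{1,j}$ of lower positive order. Put $\sigma_n=\sum_{\tau_{n-1}<j\le\tau_n}T_j$. Stochastic averaging never increases the spread, so Step 2 yields
\begin{equation}\label{eq:contract}
\Delta_{\tau_n}\le(1-c_0)\Delta_{\tau_{n-1}}+\sigma_n,\qquad\Delta_j\le\Delta_{\tau_{n-1}}+\sigma_n\quad(\tau_{n-1}<j\le\tau_n).
\end{equation}
With sums over $\tau_{n-1}<j\le\tau_n$, we have $\sigma_n^q\le l_n^{q-1}\sum_jT_j^q\le l_n^{2q-1}+\sum_jT_j^{2q}$. As $\tau_n=O(n)$, the sequence $\sigma_n$ is tame in $n$. By \eqref{eq:contract} and Young's convolution inequality, so is $\Delta_{\tau_n}$. Since $\tau_i\ge i$,
\[
\sum_{j\le i}\Delta_j^q\le\sum_{n\le i}l_n(\Delta_{\tau_{n-1}}+\sigma_n)^q=O(i).
\]
This completes the induction. Finally, two continuous probability densities on $\Theta$ agree at some point. Hence $\sup_\Theta|f_{k,i}-f_{\ell,i}|\le\operatorname{diam}(\Theta)\sup_\Theta|\nabla f_{k,i}-\nabla f_{\ell,i}|$, which is tame.
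\end{proof}

\subsection{Concentration}

For a probability measure $\nu$ on $\Theta$ and a probability vector $u$, let
\[
m_k^\nu\triangleq\int r_{k,1}\,d\nu,\qquad\beta(\nu,u)\triangleq\E\Big(\sqrt{\textstyle\sum_ku_km_k^\nu}-1\Big)^2,\qquad\chi(\nu)\triangleq\sum_k\E|m_k^\nu-1|.
\]
If $\nu_n\to\nu$ weakly, then $m_k^{\nu_n}\to m_k^\nu$ pointwise. All these variables have mean one, so the convergence also holds in $L^1$ by Scheff\'e's lemma. For nonnegative $X,X'$ with mean one,
\begin{equation}\label{eq:sqrt}
\big|\E(\sqrt X-1)^2-\E(\sqrt{X'}-1)^2\big|\le2\,(\E|X-X'|)^{1/2}.
\end{equation}
Thus $\beta$ and $\chi$ are continuous on their compact domains. We claim that
\begin{equation}\label{eq:nocancel}
\min_ku_k>0\ \text{ and }\ \beta(\nu,u)=0\quad\Longrightarrow\quad\chi(\nu)=0.
\end{equation}
Indeed, $\sum_ku_km_k^\nu=1$ holds almost surely, and hence also under the joint law that Assumption~\ref{as:joint} attaches to $\theta$. Taking expectations under that law gives $\sum_ku_k\E[m_k^\nu r_{k,1}(\theta)]=1$. Integrating against $\nu$ gives $\sum_ku_k\E(m_k^\nu)^2=1$. So every $m_k^\nu$ has variance zero.

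\begin{lemma}\label{lem:neg}
The sequences $z_{k,i}$ and $\log m_{k,i}$ are negligible.
\end{lemma}

\begin{proof}
Both are tame. By Lemma~\ref{lem:dis}, all entries of $u_i$ and $u_i'$ are at least $e^{-T_i}$. Then \eqref{eq:Y} and Lemma~\ref{lem:pot} give $1-v_{k,i}/v'_{k,i}\le e^{T_i}(1-Y_i)\dto0$. Therefore
\begin{equation}\label{eq:twofactors}
Z_{k,i}\dto1,\qquad\underline M_k(\psi_i(0))/M_k(\psi_i(0))\dto1.
\end{equation}
It remains to show that $m_{k,i}\dto1$.

\emph{Case (P) with $p=1$.} We have
\[
\overline M_k(t)/\underline M_k(t)=1+\sum_{\ell<\ell'}a_{\ell k}a_{\ell'k}\big(\sqrt{t_\ell/t_{\ell'}}-\sqrt{t_{\ell'}/t_\ell}\big)^2.
\]
Since $a_{kk}>0$, \eqref{eq:twofactors} gives $\psi_{\ell,i}(0)/\psi_{k,i}(0)\dto1$ whenever $a_{\ell k}>0$. By connectivity this holds for all pairs. It then holds for the averages $\mu_{k,i}(0)$, and hence for $m_{k,i}=\mu_{k,i-1}(0)/\psi_{k,i}(0)$. That is, $m_{\ell,i}/m_{k,i}\dto1$. The convex combination $X_i$ of the $m_{k,i}$ satisfies $X_i\dto1$, so $m_{k,i}\dto1$.

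\emph{All other cases.} We first show that
\begin{equation}\label{eq:merge}
\|\mu_{k,i}-\mu_{1,i}\|_1\dto0.
\end{equation}
This is trivial in case (S). In case (P) with $p<1$, regard $\overline M_k-M_k$ as a function of the coordinates $t_\ell$ with $a_{\ell k}>0$. It is homogeneous, extends continuously to the closed orthant, and vanishes only where these coordinates are equal. By compactness of the simplex, for each $\epsilon>0$ there is $C_\epsilon$ such that
\[
|t_\ell-t_k|\le\epsilon\,\overline M_k(t)+C_\epsilon\big(\overline M_k(t)-M_k(t)\big)\qquad\text{whenever }a_{\ell k}>0.
\]
Integrating gives $\|\psi_{\ell,i}-\psi_{k,i}\|_1\le\epsilon+C_\epsilon(1-Z_{k,i})$. By connectivity, $\|\psi_{\ell,i}-\psi_{k,i}\|_1\dto0$ for all pairs. Now \eqref{eq:merge} follows from $\|\mu_{k,i}-\psi_{k,i}\|_1\le1-Z_{k,i}+\sum_\ell\|\psi_{\ell,i}-\psi_{k,i}\|_1$.

Replacing $\mu_{k,i-1}$ by $\mu_{1,i-1}$ in the definition of $m_{k,i}$ changes it by at most $\|\mu_{k,i-1}-\mu_{1,i-1}\|_1$ in conditional $L^1$ norm. Hence \eqref{eq:sqrt}, \eqref{eq:merge} and Lemma~\ref{lem:pot} give $\beta(\mu_{1,i},u_i)\dto0$. By \eqref{eq:nocancel} and compactness, $\beta$ is bounded away from zero on $\{\chi\ge\epsilon,\ \min_ku_k\ge\eta\}$ for any $\epsilon,\eta>0$. The upper density of $\{i:\min_ku_{k,i}<\eta\}$ tends to zero with $\eta$. Thus $\chi(\mu_{1,i})\dto0$. Using \eqref{eq:merge} again gives $\E_{i-1}|m_{k,i}-1|\dto0$, and \eqref{eq:transfer} finishes the proof.
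\end{proof}

\begin{lemma}\label{lem:conc}
For every $\epsilon>0$ there is $c>0$ such that, for all large $i$, both $\mu_{k,i}$ and $\psi_{k,i}$ are at most $e^{-ci}$ on $\{|\theta|\ge\epsilon\}$.
\end{lemma}

\begin{proof}
Let $\bar\mu_i=\sum_k\pi_k\mu_{k,i}$ and $\omega_{k,i}(\theta)=\pi_k\mu_{k,i}(\theta)/\bar\mu_i(\theta)$, so that $\omega_{k,i}(\theta)\ge\pi_ke^{-D_i}$. By \eqref{eq:between} and $A\pi=\pi$,
\[
\bar\mu_i(\theta)\le e^{|z_i|+|\log m_i|}\,\bar\mu_{i-1}(\theta)\sum_k\omega_{k,i-1}(\theta)\,r_{k,i}(\theta).
\]
The last sum has conditional mean one. By Lemma~\ref{lem:dis} there is a random $\eta>0$ such that $\min_k\pi_ke^{-D_i}\ge\eta$ on a set of times of lower density at least $1/2$. Let $\beta_\eta(\theta)$ be the minimum of $\beta(\nu,u)$ over $\min_ku_k\ge\eta$, where $\nu$ is the point mass at $\theta$. This function is continuous, and it is positive for $\theta\ne0$ by \eqref{eq:nocancel} and Assumption~\ref{as:id}. By \eqref{eq:hell} and Lemma~\ref{lem:neg},
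\[
\limsup_{i\to\infty}\tfrac1i\log\bar\mu_i(\theta)\le-\beta_\eta(\theta)/2
\]
simultaneously for all $\theta$ in a countable dense set. The functions $\frac1i\log\bar\mu_i$ are uniformly Lipschitz by \eqref{eq:lip}, so the bound holds uniformly on $\Theta$. To conclude, note that $\mu_{k,i}\le\bar\mu_i/\pi_k$ and $\psi_{k,i}\le e^{2B_i}\mu_{k,i-1}$.
\end{proof}

\subsection{Proof of (a)}

Let $h_i\triangleq f_i-z_i$ be the vector of unnormalized log-beliefs. Using \eqref{eq:invariant}, define
\[
\lambda_i\triangleq g(y_i)=g(h_i),\qquad\delta_i\triangleq h_i-\lambda_i\one,\qquad e_i\triangleq\log m_i-z_{i-1}.
\]
We have $\delta_{k,i}=-g(h_i-h_{k,i}\one)$ and $y_{k,i}-\lambda_i=-g(y_i-y_{k,i}\one)$. So Lemma~\ref{lem:dis} gives
\begin{equation}\label{eq:close}
\|\delta_{k,i}\|_{C^3}+\|f_{k,i}-\lambda_i\|_{C^3}+\|y_{k,i}-\lambda_i\|_{C^3}\le T_i.
\end{equation}
For $i\ge2$ we have $y_i=h_{i-1}+x_i-e_i$, and hence the exact identity
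\begin{equation}\label{eq:incr}
\lambda_i(\theta)-\lambda_{i-1}(\theta)=g\big(\delta_{i-1}(\theta)+x_i(\theta)-e_i\big)-g\big(\delta_{i-1}(\theta)\big).
\end{equation}
In particular, $\|\lambda_i-\lambda_{i-1}\|_{C^3}$ is tame and $\|\lambda_i\|_{C^3}=O(i)$. Let
\[
\varepsilon_i^2\triangleq\sum_k\int|\theta|^2(\mu_{k,i}+\psi_{k,i}).
\]
By Lemma~\ref{lem:conc}, $\varepsilon_i\to0$.

\begin{lemma}\label{lem:local}
We have
\[
z_{k,i}\le T_i\varepsilon_i^2,\qquad|\delta_i(0)|\le T_i\varepsilon_i,\qquad\big|\log m_{k,i}-s_{k,i}^{\T}\widehat\theta_{k,i-1}\big|\le T_i(\varepsilon_{i-1}^2+\varepsilon_i^2).
\]
\end{lemma}

\begin{proof}
Any two positive densities satisfy
\begin{equation}\label{eq:jeff}
\dkl(\mu\|\psi)+\dkl(\psi\|\mu)=\int(\mu-\psi)\log\frac\mu\psi\le\int(\mu+\psi)\log^2\frac\mu\psi.
\end{equation}
The function $y_{k,i}-y_{\ell,i}$ is $T_i$-Lipschitz. Its integral is nonnegative against $\psi_{k,i}$ and nonpositive against $\psi_{\ell,i}$. Hence its value at $0$ has size at most $T_i\varepsilon_i$, and
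\[
|y_{k,i}(\theta)-y_{\ell,i}(\theta)|\le T_i(\varepsilon_i+|\theta|).
\]
The same argument gives $|f_{k,i}(0)-f_{\ell,i}(0)|\le T_i\varepsilon_i$. By Jensen's inequality, Taylor's formula for $g_k$ and \eqref{eq:jeff},
\[
z_{k,i}\le-\int g_k(y_i-y_{k,i}\one)\,\psi_{k,i}\le\sum_\ell a_{\ell k}\dkl(\psi_{k,i}\|\psi_{\ell,i})+C\int|y_i-y_{k,i}\one|^2\psi_{k,i}\le T_i\varepsilon_i^2.
\]
The bound on $\delta_i(0)$ follows, since $|\delta_{k,i}(0)|\le\max_\ell|h_{k,i}(0)-h_{\ell,i}(0)|$.

For the last claim, $\log(\psi_{k,i}/\mu_{k,i-1})=x_{k,i}-\log m_{k,i}$ gives
\[
\log m_{k,i}=\int x_{k,i}\,\mu_{k,i-1}+\dkl(\mu_{k,i-1}\|\psi_{k,i})=\int x_{k,i}\,\psi_{k,i}-\dkl(\psi_{k,i}\|\mu_{k,i-1}).
\]
So $\log m_{k,i}$ lies between the two integrals. As $|x_{k,i}(\theta)|\le T_i|\theta|$, we get $|\log m_{k,i}|\le T_i(\varepsilon_{i-1}+\varepsilon_i)$. By \eqref{eq:jeff}, both divergences are then at most $T_i(\varepsilon_{i-1}^2+\varepsilon_i^2)$. Finally, use $|x_{k,i}(\theta)-s_{k,i}^{\T}\theta|\le T_i|\theta|^2$ in the first integral.
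\end{proof}

Let $\Gamma_i$ be the $K\times d$ Jacobian of $\delta_i$ at $0$, which is tame. Differentiate \eqref{eq:incr} twice at $\theta=0$, where $x_i(0)=0$. Since $\nabla g(v)=\pi+O(|v|)$ and $\nabla^2g(v)=Q+O(|v|)$, we get
\begin{align*}
\nabla^2(\lambda_i-\lambda_{i-1})(0)={}&\Big[\sum_k\pi_k\nabla^2x_{k,i}(0)+S_i^{\T}QS_i\Big]+\Big[S_i^{\T}Q\Gamma_{i-1}+\Gamma_{i-1}^{\T}QS_i\Big]\\
&+O\big(T_i(|\delta_{i-1}(0)|+|e_i|)\big).
\end{align*}
The first bracket is i.i.d.\ with mean $-G$. The second is a martingale difference with tame conditional variance. The last term is negligible by Lemmas~\ref{lem:neg} and~\ref{lem:local}. Therefore $\nabla^2\lambda_i(0)/i\to-G$, and $G\succ0$ by \eqref{eq:Gbounds}.

We now apply Laplace's method along each sample path. Let $\phi_i$ stand for $f_{k,i}$ or $y_{k,i}$. By \eqref{eq:close} and $\|\lambda_i\|_{C^3}=O(i)$, uniformly on $\Theta$,
\begin{equation}\label{eq:hess}
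\tfrac1i\nabla^2\phi_i(\theta)=-G+o(1)+O(|\theta|).
\end{equation}
So there is a ball about $0$ on which $\nabla^2\phi_i\preceq-iG/2$ for large $i$. By Lemma~\ref{lem:pot}, $\phi_i(0)\ge-C$. Together with Lemma~\ref{lem:conc}, this shows that $\phi_i$ eventually has a unique maximizer $t_i$, and that $t_i\to0$. By \eqref{eq:hess}, for each $v\in\mathbb{R}^d$,
\[
\exp\big\{\phi_i(t_i+v/\sqrt i)-\phi_i(t_i)\big\}\to\exp\{-v^{\T}Gv/2\}.
\]
The left side is at most $\exp\{-v^{\T}Gv/4\}$ while $t_i+v/\sqrt i$ is in the ball. On the rest of $\Theta$ it is at most $Ce^{-ci}$, and there $|v|=O(\sqrt i)$. So the convergence holds in $L^1$ with weight $1+|v|^2$. Thus the density $e^{\phi_i}$ has mean $t_i+o(i^{-1/2})$ and covariance $(G^{-1}+o(1))/i$, and its total variation distance from $\mathcal{N}(t_i,G^{-1}/i)$ tends to zero. This proves (a).

\subsection{Proof of (b)}

Let $U_i\triangleq\nabla\lambda_i(0)$ and $\Lambda_i\triangleq|U_i|/i+i^{-1/2}$. From $\nabla\phi_i(t_i)=0$, \eqref{eq:close} and \eqref{eq:hess},
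\[
U_i+o(\sqrt i)=\nabla\phi_i(0)=i\,(G+o(1))\,t_i.
\]
Combining this with the moments just found gives
\begin{equation}\label{eq:mean}
\Lambda_i\to0,\qquad\varepsilon_i=O(\Lambda_i),\qquad\widehat\theta_{k,i}=G^{-1}U_i/i+o(\Lambda_i).
\end{equation}
Also $\Lambda_i/\Lambda_{i-1}\to1$, because $|U_i-U_{i-1}|=o(\sqrt i)$.

\emph{Step 1: the recursion for $U_i$.} Let $\widehat e_i$ be the vector with entries $s_{k,i}^{\T}\widehat\theta_{k,i-1}$. By Lemma~\ref{lem:local} and \eqref{eq:mean},
\[
|\delta_{i-1}(0)|+|e_i|\le T_i\Lambda_{i-1},\qquad|e_i-\widehat e_i|\le T_i\Lambda_{i-1}^2.
\]
Differentiate \eqref{eq:incr} once at $0$, and use $\nabla g(v)=\pi+Qv+O(|v|^2)$:
\begin{align*}
U_i-U_{i-1}&=(\Gamma_{i-1}+S_i)^{\T}\nabla g(\delta_{i-1}(0)-e_i)-\Gamma_{i-1}^{\T}\nabla g(\delta_{i-1}(0))\\
&=\bar s_i+\Big[S_i^{\T}Q\,\delta_{i-1}(0)-(\Gamma_{i-1}+S_i)^{\T}Q\,\widehat e_i\Big]+O(T_i\Lambda_{i-1}^2).
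\end{align*}
The scores are centered and independent of the past. By \eqref{eq:FJG} and \eqref{eq:mean}, the bracket therefore has conditional mean
\[
-\sum_{k,\ell}Q_{k\ell}\,\E[s_{k,i}s_{\ell,i}^{\T}]\,\widehat\theta_{\ell,i-1}=-(F-G)G^{-1}U_{i-1}/i+o(\Lambda_{i-1}).
\]
Let $\zeta_i$ be the bracket minus its conditional mean. Then $\E_{i-1}|\zeta_i|^2\le T_i\Lambda_{i-1}^2$, which is negligible. With $W\triangleq I-FG^{-1}$, we have shown that
\begin{equation}\label{eq:SA}
U_i=(I+W/i)\,U_{i-1}+\bar s_i+\zeta_i+R_i,\qquad|R_i|\le\rho_i\Lambda_{i-1},
\end{equation}
where $\rho_i\ge0$ is negligible. This is a stochastic approximation recursion of the type studied in \cite{fabian}. Its remainder is small only on average, so we solve it directly.

\emph{Step 2: the linear part.} The matrix $W$ is self-adjoint for the inner product $v^{\T}G^{-1}v'$, and we use the associated norm from here on. Since $G\preceq2F-J\prec2F$, its eigenvalues are below $1/2$. Fix $0<\gamma<\gamma'<1/2$ with $\gamma$ above all of them. Fix an integer $i_0>1+2\|W\|$. For $i\ge j\ge i_0$, diagonalizing $W$ gives
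\[
\Pi_{j,i}\triangleq\prod_{n=j+1}^i(I+W/n)=(I+O(1/j))\,(i/j)^W,\qquad\|\Pi_{j,i}\|\le(i/j)^\gamma.
\]
We need two consequences of summation by parts. If $a_j\ge0$ and $\sum_{j\le i}a_j=o(i)$, then
\begin{equation}\label{eq:abel}
\frac1i\sum_{j\le i}(i/j)^{q}a_j\to0\quad(0\le q<1),\qquad\sum_{n=j+1}^i\frac{a_n}n\le\epsilon\log\frac ij+C_\epsilon\quad(\epsilon>0,\ 1\le j\le i).
\end{equation}

For a constant $b>0$, let $\tilde\zeta_j$ equal $\zeta_j$ if $\sum_{n=2}^j\E_{n-1}|\zeta_n|^2\le bj$, and zero otherwise. These are martingale differences. The sum $\sum_{j\le i}\E_{j-1}|\tilde\zeta_j|^2$ is at most $bi$ and is $o(i)$. By dominated convergence, $\sum_{j\le i}\E|\tilde\zeta_j|^2=o(i)$. The event $\Omega_b=\{\tilde\zeta_j=\zeta_j\text{ for all }j\}$ has probability tending to one as $b\to\infty$. Define
\[
N_i\triangleq\sum_{j=i_0+1}^i\Pi_{j,i}(\bar s_j+\tilde\zeta_j).
\]
Orthogonality of martingale differences and \eqref{eq:abel} with $q=2\gamma$ give
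\begin{equation}\label{eq:N}
\E|N_i|^2=O(i),\qquad\E\Big|N_i-\sum_{j=1}^i(i/j)^W\bar s_j\Big|^2=O(i^{2\gamma})+o(i)=o(i).
\end{equation}

\emph{Step 3: the remainder.} On $\Omega_b$, after multiplying $\rho_i$ by a constant, \eqref{eq:SA} gives for $i>i_0$
\[
|U_i-N_i|\le\Big(1+\frac{\gamma+\rho_i}i\Big)|U_{i-1}-N_{i-1}|+\frac{\rho_i}{\sqrt i}\Big(1+\frac{|N_{i-1}|}{\sqrt i}\Big).
\]
We iterate this and use the second part of \eqref{eq:abel} with $\epsilon=\gamma'-\gamma$. With $q=\gamma'+1/2<1$,
\[
\frac{|U_i-N_i|}{\sqrt i}\le C\,i^{\gamma'-1/2}+\frac Ci\sum_{j=i_0+1}^i(i/j)^q\rho_j\Big(1+\frac{|N_{j-1}|}{\sqrt j}\Big).
\]
Apply Cauchy--Schwarz to the last term. The factor $\frac1i\sum_j(i/j)^q\rho_j^2$ tends to zero by \eqref{eq:abel}. The factor $\frac1i\sum_j(i/j)^q(1+|N_{j-1}|/\sqrt j)^2$ has bounded expectation by \eqref{eq:N}. Hence $U_i-N_i=o_{\Pr}(\sqrt i)$ on $\Omega_b$. Since $b$ is arbitrary, \eqref{eq:N} yields
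\[
U_i=\sum_{j=1}^i(i/j)^W\bar s_j+o_{\Pr}(\sqrt i).
\]
In particular $\Lambda_i=O_{\Pr}(i^{-1/2})$. The expansion in \eqref{eq:linear} now follows from \eqref{eq:mean}, because
\[
G^{-1}t^{-W}=t^{\,G^{-1}F-I}G^{-1}\triangleq\Xi(t).
\]

\emph{Step 4: the limit law.} The weights $\Xi(j/i)/\sqrt i$ are uniformly $O(i^{\gamma-1/2})$, and the sum of their squared norms is bounded. The $\bar s_j$ are i.i.d.\ with covariance $J$. So the Lindeberg central limit theorem gives \eqref{eq:linear} with
\begin{equation}\label{eq:Sigma}
\Sigma=\int_0^1\Xi(t)J\,\Xi(t)^{\T}dt=\int_0^\infty e^{-tH}G^{-1}JG^{-1}e^{-tH^{\T}}dt,\qquad H\triangleq G^{-1}F-\tfrac12I.
\end{equation}
The eigenvalues of $H$ are positive, so the last integral is the unique solution of \eqref{eq:lyap}. \qed

\section{Proofs of the Corollaries}\label{app:cor}

\subsection{Proof of Corollary 1}

Since $\int_0^1\Xi(t)\,dt=F^{-1}$, equation \eqref{eq:Sigma} gives
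\[
\Sigma-F^{-1}JF^{-1}=\int_0^1(\Xi(t)-F^{-1})J(\Xi(t)-F^{-1})^{\T}dt\succeq0.
\]
For GA we have $G=F$ and $\Xi\equiv F^{-1}$, so equality holds. For a power mean, change the parameter linearly so that $F=I$ and $J=\operatorname{diag}(\kappa_1,\dots,\kappa_d)$. Both \eqref{eq:lyap} and \eqref{eq:power} keep their form under such a change. Now $G$ is diagonal with entries $G_n=1-p(1-\kappa_n)$. So \eqref{eq:lyap} has a diagonal solution, whose inverse has entries
\[
\frac{G_n(2-G_n)}{\kappa_n}=\frac{1-p^2(1-\kappa_n)^2}{\kappa_n}=\frac{1-p^2}{\kappa_n}+p^2(2-\kappa_n).
\]
This is \eqref{eq:power}. \qed

\subsection{Proof of Corollary 2}

By \eqref{eq:lyap},
\[
H(G^{-1}-\Sigma)+(G^{-1}-\Sigma)H^{\T}=G^{-1}(2F-J-G)G^{-1}.
\]
The right side is positive semidefinite by \eqref{eq:Gbounds}. Writing the solution as an integral, as in \eqref{eq:Sigma}, shows that $G^{-1}-\Sigma\succeq0$, with equality exactly when $G=2F-J$. This proves the first claim and (a). Part (b) is the case $p=-1$ of \eqref{eq:Gbounds}.

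By Theorem~\ref{thm:main} and Slutsky's lemma, $(\widehat\theta_{k,i}-\theta^\circ)^{\T}P_{k,i}^{-1}(\widehat\theta_{k,i}-\theta^\circ)$ converges in distribution to a weighted sum of $d$ independent $\chi_1^2$ variables. The weights are the eigenvalues of $G\Sigma$, which lie in $(0,1]$. This gives \eqref{eq:cover}, with equality exactly when all weights equal one.

For (c), note that
\[
2F-J-G=\E[S_i^{\T}(Q_1+Q)S_i],\qquad Q_1+Q\succeq0.
\]
If $Q=-Q_1$, this vanishes for every model. Conversely, for independent $\mathcal{N}(\theta,1)$ observations it equals the trace of $Q_1+Q$, so calibration forces $Q=-Q_1$. For a power mean it equals
\[
(1+p)\sum_k\pi_k\,\E\big[(s_{k,i}-\bar s_i)(s_{k,i}-\bar s_i)^{\T}\big].
\]
When $p>-1$, this vanishes only if all scores agree almost surely. \qed

\subsection{Proof of Corollary 3}

By Theorem~\ref{thm:main}(a), $iP^{\textup G}_{k,i}\to F^{-1}$ and $iP^{\textup A}_{k,i}\to J^{-1}$. Hence $iP^\star_{k,i}\to F^{-1}JF^{-1}$. This is the covariance of the Gaussian limit of $\sqrt i\,(\widehat\theta^{\textup G}_{k,i}-\theta^\circ)$, so Slutsky's lemma gives the coverage. For independent agents and uniform $\pi$ we have $J=F/K$. Then $F^{-1}JF^{-1}=(KF)^{-1}$, the inverse of the sum of the agents' Fisher informations. \qed

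\end{document}
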